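\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Directed Cycles Set the Limits of the Asymmetry Argument for Social Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shalizi and Thomas showed that latent traits can produce the directional asymmetries often read as evidence of contagion, and asked for a bound on such spurious asymmetries. We treat this problem on an arbitrary directed network, with a binary baseline behavior and a bounded follow-up outcome that responds to the average baseline of a person's named friends. Let $H$ be the logarithm of the number of ways to direct the observed ties without changing anyone's degrees. Let $K$ be an assumed bound on how much of this entropy is lost once latent traits and baselines are known. We construct an asymmetry statistic with an explicit finite-sample error bound. Under an overlap condition on the baselines, we prove that the minimax error for a common contagion coefficient, given the undirected ties and degrees, is $\min\{1,\sqrt{(1+K)/H}\}$, up to factors polynomial in the maximum degree and the logarithm of the network's size. No model for the undirected ties is needed. If baselines have not themselves been shaped by the direction of ties, then $K=0$ under any combination of symmetric homophily, sociability and popularity, including that in the counterexample of Shalizi and Thomas. For $K=0$ and diffuse nominations, a survey recording one friend for each of $n$ people has conditional minimax error of order at least $(\log n)^{-1/2}$. With two friends it is $n^{-1/2}$, up to logarithms.
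\end{abstract}

\tableofcontents

\section{Introduction: ``You call her a friend, but does she call you one?''}

On a survey, Ada names Bea as her friend, and Cleo names Ada. Neither nomination is returned. Bea is a runner and Cleo is not. A year later Ada has taken up running. Why should she come to resemble the person she names, and not the person who names her? Here are five candidate answers.
\begin{enumerate}
\item Ada pays attention to Bea and follows her example (contagion).
\item Friends are alike in ways the survey did not record (latent homophily).
\item Friends share surroundings, and a running track has opened nearby (common causes).
\item People name those who are more popular than themselves, and running goes with popularity (status).
\item Ada already meant to start running, and admired Bea for that reason (a latent preference specific to the ordered pair).
\end{enumerate}
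\citet{CF} argued that the second and third answers treat the two ends of a tie alike, so that asymmetry points to the first. \citet[\S2.2]{ST} refuted this with a simulation combining the second and fourth. They went on to ask for a threshold $\alpha_0$ that asymmetry cannot exceed without influence, and for bounds on the contagion effect itself (their \S4.2). Behind both requests lies the question of how much the direction of ties can tell us about contagion.

Suppose that Bea names Cleo, closing a cycle. If all three nominations were reversed, the same pairs would be friends, and everyone would give and receive as many nominations as before. Homophily, common causes and status have no reason to prefer one way around the cycle. Contagion does distinguish them, since each person would have a different example to follow. In the absence of the fifth mechanism, a directed cycle is thus a small randomized experiment.

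Our main result is that, for sparse networks and in the worst case over latent traits, these experiments hold essentially all the information there is. Cycles overlap in complicated ways, and the right count of them is the entropy $H$ of the set of networks reachable by reversing cycles. The fifth mechanism is measured on the same scale by a number $K$ between $0$ and $H$. Under the assumptions of Section \ref{sec:notation}, the minimax error $R$ for the contagion coefficient satisfies, on every network with $H>0$,
\begin{equation}\label{eq:main}
c\,\min\Bigl\{1,\;L^{-3}\sqrt{\frac{1+K}{H}}\Bigr\}\;\le\; R\;\le\; 17\,L^{5/2}\sqrt{\frac{1+K}{\eta H}} .
\end{equation}
Here $c$ is an absolute constant, $\eta$ is an overlap constant, and $L$ is the maximum degree plus a logarithmic term. When $K=H$, the latent traits may dictate the direction of every tie, and contagion is completely confounded. When $K=0$, the study has an effective sample size of about $H$, however strong the homophily. The same formula covers the range between.

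Section \ref{sec:upper} constructs the statistic, gives its threshold $\alpha_0$, and proves the upper bound. Section \ref{sec:lower} proves the lower bound, which applies to every method of analysis and is the harder half. Section \ref{sec:consequences} relates $H$ to the number of ties that go against the best ranking of individuals, and compares surveys that ask for one name and for two. Section \ref{sec:conclusion} discusses the assumptions.

\subsection{Notation, Terminology, Assumptions}\label{sec:notation}

There are $n$ individuals. We write $A_{ij}=1$ if $i$ names $j\neq i$, $N_i$ for the set of people $i$ names, and $d_i=|N_i|$. A tie is \emph{one-way} if $A_{ij}+A_{ji}=1$. The \emph{fiber} $\F$ is the set of directed networks $a$ with $a+a^{T}=A+A^{T}$ and the same out-degrees as $A$. They then have the same in-degrees too. Put
\[
H=\log|\F| .
\]
Let $G$ be the undirected graph of one-way ties, $m$ its number of edges, and $\Delta$ the largest number of people tied to one person in either direction. All of these are determined by $\F$.

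Directed cycles always consist of one-way ties. A set of one-way ties is \emph{balanced} if as many of them enter each node as leave it, or equivalently if it is an edge-disjoint union of directed cycles. The members of $\F$ are obtained from any one of them by reversing balanced sets. So $H=0$ exactly when there is no directed cycle. Since edge-disjoint cycles can be reversed independently,
\begin{equation}\label{eq:cycles}
\text{no $a\in\F$ has more than $H/\log 2\le 2H$ edge-disjoint directed cycles.}
\end{equation}
When $H>0$ we have $\Delta\ge2$ and $H<m$, and we set
\[
L=\Delta+\log(m/H)\ge 2 .
\]

We observe $A$, a baseline behavior $B\in\{0,1\}^n$, and a follow-up outcome $Y\in[0,1]^n$. The \emph{exposure} of $i$ in the network $a$ is $W_i(a)=d_i^{-1}\sum_j a_{ij}B_j$, or $0$ if $d_i=0$. We assume that
\[
Y_i=f_i(W_i(A))
\]
for unobserved random response functions $f_i:[0,1]\to[0,1]$. These absorb latent traits, the person's own past, shared shocks and noise. They may be arbitrarily dependent on each other, on $B$ and on $\F$. There is \emph{no contagion} if every $f_i$ is constant. The \emph{linear model} is the case $f_i(w)=\alpha_i+\beta w$, with random $\alpha_i$ and a common non-random $\beta$; necessarily $|\beta|\le1$.

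Except when discussing network formation, we condition on $\F$. A \emph{model} is then a joint law $P$ of $(B,f,A)$ with $A\in\F$. Let $Q$ be the law under which $(B,f)$ has the same distribution but $A$ is independent of it and uniform on $\F$. The \emph{entropy deficit} of $P$ is
\[
K(P)=\mathrm{KL}(P\,\|\,Q)=H-\Ent(A\mid B,f)\in[0,H].
\]
The law $\nu$ of $B$ has \emph{overlap} $\eta>0$ if each $B_j$, given all the other baselines, takes each of its two values with probability at least $\eta$. Independence is not required.

The minimax error $R=R(\F,\nu,K)$ is the infimum of those $r$ for which some estimator, possibly randomized, is within $r$ of $\beta$ with probability at least $3/4$ in every linear model with $B\sim\nu$ and $K(P)\le K$.

Logarithms are natural, $h$ is the binary entropy function, and $c,C$ are positive absolute constants unless we say otherwise.

\section{How Directed Cycles Look Like Experiments}\label{sec:upper}

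Work since \citet{ST} has escaped their non-identification result in several ways. \citet{MS} estimate latent positions and control for them, which needs a suitable network model and enough ties to recover the positions. \citet{VG} test for contagion by assuming that individual dynamics are stationary. \citet{ET} use pairs of negative controls with a completeness condition. \citet{VanderWeele} and \citet{Clark} give sensitivity bounds, the latter for one network and two waves with no model of tie formation. Their sensitivity parameters limit the strength of latent homophily itself. The parameter $K$ leaves that strength unrestricted.

The argument from asymmetry has had less success. The edge-reversal test of \citet{AKM} reverses all the ties at once, which changes who is popular. \citet{Lyons} and \citet{An} raise further objections to directional comparisons. \citet{Thomas} remarks that ideally the declaration of friendship would be randomized or ignorable. We extract such a randomization by conditioning on sufficient statistics, an idea developed for observational studies by \citet{Rosenbaum} and for tests of network formation by \citet{PG}. Comparing an actual exposure with a redrawn one is a form of the recentering of \citet{BH}. What we believe to be new is the use of the fiber for this purpose, and the two-sided bound \eqref{eq:main}.

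\subsection{Homophily and Status Are Indifferent to the Direction of Cycles}

\begin{proposition}\label{prop:K}
Let $X$ be any collection of variables that determines $(B,f)$. Suppose that the network is formed according to
\[
\Pr(A=a\mid X)=\Phi\bigl(a+a^T,\ \text{in- and out-degrees of }a,\ X\bigr)\,
\exp\Bigl(\sum_{i\ne j}\gamma_{ij}(X)\,a_{ij}\Bigr),
\]
where $\Phi$ is arbitrary and $|\gamma_{ij}-\gamma_{ji}|\le\gamma$. Then $K(P)\le\gamma m$ on every fiber of positive probability. In particular $K(P)=0$ if $\gamma=0$.
\end{proposition}

\begin{proof}
The factor $\Phi$ is constant on a fiber, and reversing one tie changes the exponent by at most $\gamma$. Given $X$ and $\F$, each member of $\F$ therefore has probability at most $e^{\gamma m-H}$. Hence $\Ent(A\mid B,f)\ge\Ent(A\mid X)\ge H-\gamma m$.
\end{proof}

The case $\gamma=0$ includes independent nominations with log-odds $s_{ij}+\mu_i+\sigma_j$, where the affinity $s_{ij}=s_{ji}$, the sociability $\mu_i$ and the popularity $\sigma_j$ are any functions of $X$. It allows extra terms for reciprocity, for triangles among the undirected ties, and for degrees. Since $X$ determines $B$, it also allows homophily on the behavior being studied.

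It includes surveys in which each $i$ independently names one $j$ with probability proportional to $s_{ij}\sigma_j$, for symmetric $s\ge0$ and $\sigma>0$. The network in the counterexample of \citet{ST} is of this kind: $s_{ij}$ indicates that $i$ and $j$ are linked in the undirected pool of acquaintances, and $\sigma_j$ is the preference for traits near the median. That example defeats the comparison of regression coefficients, but it has $K=0$.

\subsection{The Argument from Asymmetry, Repaired}

Number the individuals in a fixed order. Let $\pi_i(\,\cdot\mid N_1,\dots,N_{i-1})$ be the conditional law of $N_i$ when the network is uniform on $\F$. For each $i$, draw a \emph{decoy} $N_i'$ from this law, using the observed $N_1,\dots,N_{i-1}$ and fresh randomness.\footnote{The completions of $N_1,\dots,N_{i-1}$ correspond, all with the same multiplicity, to perfect matchings between the undecided ties and the remaining nomination slots. By \citet{JSV}, the decoys can therefore be drawn to within total variation $\epsilon$ in time polynomial in $n$ and $\log(1/\epsilon)$. This adds at most $\epsilon$ to the error probabilities below.} Let $W_i$ and $W_i'$ be the average baselines in $N_i$ and $N_i'$, and put
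\[
D_i=W_i-W_i',\qquad V=\sum_iD_i^2 .
\]
The people in $N_i\setminus N_i'$ are named by $i$ and do not reciprocate. Those in $N_i'\setminus N_i$, who are equally many, name $i$ and are not named back. Thus $D_i$ is a contrast of the kind Christakis and Fowler used, restricted to certain ties. When $V>0$, define
\[
\widehat\beta=\frac1V\sum_iD_i\,(2Y_i-1),\qquad
\bar\beta=\sum_{i:\,D_i\ne0}\frac{D_i^2}{V}\cdot\frac{f_i(W_i)-f_i(W_i')}{W_i-W_i'} .
\]
The first is our asymmetry statistic. The second is an average of individual causal slopes, with known non-negative weights. It is $0$ when there is no contagion and $\beta$ in the linear model.

\begin{theorem}\label{thm:bound}
Suppose $K(P)\le K$. Fix $\delta\in(0,1)$ and $v>0$, and let $x=(K+\log2)/\delta$. If $K=0$, one may take $x=\log(1/\delta)$ instead. With probability at least $1-\delta$, either $V=0$ or
\begin{equation}\label{eq:alpha}
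|\widehat\beta-\bar\beta|\;\le\;\alpha_0:=\frac1V\sqrt{(V+v)\bigl(2x+\log(1+V/v)\bigr)} .
\end{equation}
\end{theorem}

Rejecting when $|\widehat\beta|>\alpha_0$ is therefore a level-$\delta$ test of no contagion, and $\widehat\beta\pm\alpha_0$ is a confidence interval for $\bar\beta$. Neither linearity nor overlap is needed.

\begin{proof}
Work first under $Q$. Given $(B,f)$ and all earlier pairs $(N_j,N_j')$, the sets $N_i$ and $N_i'$ are independent with the same law. Now
\[
V(\widehat\beta-\bar\beta)=M:=\sum_iD_i\bigl(f_i(W_i)+f_i(W_i')-1\bigr).
\]
Exchanging $N_i$ and $N_i'$ changes the sign of the $i$th term and leaves $D_i^2$ fixed. That term is at most $|D_i|$ in size. Conditioning also on the unordered pair $\{N_i,N_i'\}$ and using $\cosh t\le e^{t^2/2}$, for $i=n,\dots,1$ in turn, gives $\E_Q\exp(\lambda M-\lambda^2V/2)\le1$ for all real $\lambda$. As in the method of mixtures \citep{PKL}, average over $\lambda\sim\mathcal N(0,1/v)$ to get
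\[
\E_Q\sqrt{\frac{v}{V+v}}\,\exp\frac{M^2}{2(V+v)}\le1 .
\]
By Markov's inequality, the event that $V>0$ and \eqref{eq:alpha} fails has $Q$-probability at most $e^{-x}$. This settles the case $K=0$.

The decoys are drawn by the same rule under $P$ and $Q$, so including them leaves the divergence unchanged. Applying data processing to the indicator of an event $\mathcal E$ gives
\begin{equation}\label{eq:change}
P(\mathcal E)\,\log\frac1{Q(\mathcal E)}\le K+\log 2,
\end{equation}
and the general case follows.\footnote{\citet{RZ} use information in a similar way to bound the bias of adaptive data analysis.}
\end{proof}

\subsection{The Bound Is Small When the Fiber Is Large}

\begin{theorem}\label{thm:upper}
Suppose $H>0$ and $\nu$ has overlap $\eta$, and let
\[
r=17\,L^{5/2}\sqrt{\frac{1+K}{\eta H}} .
\]
Then $R\le r$. If $r\le1$, then in every model with $B\sim\nu$ and $K(P)\le K$, linear or not, we have $V>0$ and $|\widehat\beta-\bar\beta|\le r$ with probability at least $3/4$.
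\end{theorem}

\begin{proof}
If $r>1$, the estimator $0$ shows that $R\le r$. Assume $r\le1$, and work first under $Q$.

\emph{Many decoys differ from the truth.} Let $U$ be the number of $i$ with $N_i'\ne N_i$. For a set $S$ of individuals,
\[
Q(N_i'=N_i\text{ for all }i\notin S)
=e^{-H}\sum_{a\in\F}\prod_{i\notin S}\pi_i\bigl(N_i(a)\mid N_1(a),\dots,N_{i-1}(a)\bigr)
\le e^{-H}2^{\Delta|S|}.
\]
To see the inequality, sum over $N_n(a),\dots,N_1(a)$ in turn. Each $i\notin S$ contributes a factor $1$, and each $i\in S$ at most $2^\Delta$. Only individuals with at least two one-way ties can have $N_i'\neq N_i$, and there are at most $m$ of them. With $u=H/(8L)$,
\begin{equation}\label{eq:count}
\sum_{s\le u}\binom ms2^{\Delta s}\le\Bigl(\frac{em2^\Delta}{u}\Bigr)^{u}\le e^{H/2},
\end{equation}
because $\log(em2^\Delta/u)\le L+1+\log(8L)\le4L$. So $Q(U\le u)\le e^{-H/2}$.

\emph{Many exposures differ too.} Condition on $A$ and the decoys, with $U>u$. Under $Q$ this does not alter the law of $B$. An individual shares a $G$-neighbor with at most $\Delta(\Delta-1)$ others. Among those with $N_i'\ne N_i$ we can therefore choose a set $J$ with pairwise disjoint $G$-neighborhoods and $|J|\ge U/\Delta^2\ge H/(8L^3)$.

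For $i\in J$, pick $j\in N_i\setminus N_i'$. Changing $B_j$ changes $D_i$, and no other $D_{i'}$ with $i'\in J$. By overlap, the number of $i\in J$ with $D_i\ne0$ stochastically dominates a $\mathrm{Binomial}(|J|,\eta)$ variable. It thus exceeds $\eta|J|/2$, except with probability at most $e^{-\eta|J|/8}$. Each non-zero $D_i$ has $D_i^2\ge\Delta^{-2}$. Put $v=\eta H/(16L^5)$. Both $H/2$ and $\eta|J|/8$ are at least $v$, so
\[
Q(V<v)\le2e^{-v}.
\]

\emph{Conclusion.} Take $x=4(1+K)$. Since $r\le1$, we have $v\ge x$. The event that $V<v$ or \eqref{eq:alpha} fails then has $Q$-probability at most $3e^{-x}$. By \eqref{eq:change}, its $P$-probability is at most $(K+\log2)/(x-\log3)\le1/4$. Outside this event,
\[
\alpha_0^2\le\frac{2(2x+V/v)}{V}\le\frac{4x+2}{v}\le r^2 .\qedhere
\]
\end{proof}

\section{How Contagion Looks Like Homophily When Cycles Are Few}\label{sec:lower}

The statistic $\widehat\beta$ may ignore most of the sample. On an isolated cycle of a thousand people it uses only the first, because that person's nomination determines all the rest. One might expect a better method to recover much of what is discarded. In the worst case, none can.

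\begin{theorem}\label{thm:lower}
For every fiber with $H>0$, every law $\nu$ and every $K\ge0$, there are two linear models with $B\sim\nu$ and $K(P)\le K$, one with no contagion and one with
\[
\beta\ge c\,\min\Bigl\{1,\;L^{-3}\sqrt{\frac{1+K}{H}}\Bigr\},
\]
under which the laws of $(A,B,Y)$ are within $1/10$ in total variation. If $H=0$, the same holds with $\beta=1/4$. In either case $R\ge\beta/2$.
\end{theorem}

The last assertion follows from the others, since an estimator with error below $\beta/2$ with probability $3/4$ in both models would force their total variation distance to be at least $1/2$.

We shall construct latent traits that are shared along chains of ties, and that mask any change in exposure the fiber is likely to produce. This would be easy for a network made of disjoint cycles. The difficulty is to show that every fiber is typically explored by reversing not many more than $H$ stretches of a fixed family of chains.

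\subsection{Masking a Short List of Patterns}

\begin{lemma}\label{lem:mask}
Suppose there are $a^\circ\in\F$, finitely many functions $\theta_\kappa:\F\to\{0,1\}$, and vectors $\psi_\kappa\in\mathbb R^n$, which may depend on $B$, such that for all $a$, $B$ and $i$,
\[
W(a)-W(a^\circ)=\sum_\kappa\theta_\kappa(a)\,\psi_\kappa,\qquad
\sum_\kappa|\psi_\kappa(i)|\le\omega,\qquad
\sum_\kappa h(\rho_\kappa)\le\Lambda .
\]
Here $\rho_\kappa$ is the average of $\theta_\kappa$ over $\F$, and $\omega,\Lambda>0$. Then there are two models as in Theorem \ref{thm:lower} with
\[
\beta=\min\Bigl\{\frac14,\ \frac1{46\,\omega}\sqrt{\frac{1+K}{\Lambda}}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Take $A$ uniform on $\F$, $B\sim\nu$, and variables $\xi_\kappa$ with density $g(t)=\cos^2(\pi t/2)$ on $[-1,1]$, all independent. Set
\[
f_i(w)=\frac12+\frac1{4\omega}\sum_\kappa\xi_\kappa\psi_\kappa(i)+\beta\bigl(w-W_i(a^\circ)\bigr)\in[0,1].
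\]
This is a linear model with deficit $0$. In it,
\[
Y_i=\frac12+\frac1{4\omega}\sum_\kappa\zeta_\kappa\psi_\kappa(i),\qquad
\zeta_\kappa=\xi_\kappa+4\omega\beta\,\theta_\kappa(A).
\]
By data processing and the independence of the $\xi_\kappa$, the mutual information between $A$ and $(B,Y)$ satisfies $I(A;B,Y)\le\sum_\kappa I(\theta_\kappa(A);\zeta_\kappa)$.

Consider a channel with a $\mathrm{Bernoulli}(\rho)$ input, output densities $g_0,g_1$, and mutual information $I(\rho)$. We need the known bound
\begin{equation}\label{eq:channel}
I(\rho)\le h(\rho)\int(\sqrt{g_1}-\sqrt{g_0})^2
\end{equation}
\citep[cf.][]{PW}. Cauchy--Schwarz gives $\rho g_1+(1-\rho)g_0\ge\rho(1-\rho)(\sqrt{g_0}+\sqrt{g_1})^2$, so
\[
-I''(\rho)=\int\frac{(g_1-g_0)^2}{\rho g_1+(1-\rho)g_0}\le-h''(\rho)\int(\sqrt{g_1}-\sqrt{g_0})^2 .
\]
Since $I$ and $h$ both vanish at $0$ and $1$, \eqref{eq:channel} follows. For a shift of $g$ by $t$, the integral is at most $t^2\int((\sqrt g)')^2=\pi^2t^2/4$. Hence
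\[
I(A;B,Y)\le4\pi^2\omega^2\beta^2\Lambda\le\frac{1+K}{51}\le\max\Bigl\{K,\frac1{50}\Bigr\}.
\]

If $I(A;B,Y)\le K$, keep the joint law of $(A,B,Y)$ and declare $f_i$ to be the constant $Y_i$. This model has no contagion, its deficit is $I(A;B,Y)$, and it gives exactly the same observations. Otherwise $I(A;B,Y)\le1/50$. Then keep the law of $(B,Y)$, again let $f_i\equiv Y_i$, and make $A$ independent and uniform. The deficit is $0$, and by Pinsker's inequality the total variation distance is at most $1/10$.
\end{proof}

\subsection{Uncertain Ties Seldom Branch}

Let $k_i$ be the number of one-way ties leaving $i$, which is constant on $\F$. A \emph{fractional orientation} assigns a number $p_{ie}\in[0,1]$ to each edge $e$ of $G$ and each end $i$ of $e$, with
\[
p_{ie}+p_{je}=1\quad\text{for }e=\{i,j\},\qquad\sum_{e\ni i}p_{ie}=k_i .
\]
The \emph{uncertainty} of $e=\{i,j\}$ is $q_e=\min(p_{ie},p_{je})$. At each node, call the two edges of largest uncertainty \emph{major} and the others \emph{minor}. Equalities are resolved arbitrarily, and at a node with at most two edges all are major. An edge may be major at one end and minor at the other.

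\begin{lemma}\label{lem:branch}
Every fractional orientation satisfies
\[
\sum_i\ \sum_{e\text{ minor at }i}q_e\;\le\;7\Delta^2H .
\]
\end{lemma}

The first step of the proof is a case of the Bethe lower bound for stable polynomials \citep{AO,SV}, which descends from the permanent inequalities of Schrijver and Gurvits; \citet{CS} survey related applications to orientations. The second is a concavity property that \citet{Vontobel} proved for permanents. We include proofs of both. The third step turns them into a statement about branching.

A real polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. We use these standard facts \citep{Wagner}. The elementary symmetric polynomials $\mathrm e_k$ are stable. Unless the result is zero, stability is preserved by products, by differentiation, by rescaling a variable by a positive number, by identifying two variables, and by setting a variable to a real number. Finally,
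\begin{equation}\label{eq:stable}
c_0+c_1y+c_2z+c_3yz\ \text{ stable}\quad\Longrightarrow\quad c_0c_3\le c_1c_2 .
\end{equation}

\begin{proof}
For $p$ in the polytope $\Sigma=\{p\in[0,1]^s:\sum_ep_e=k\}$, let $S(p)$ be the largest entropy of a random $k$-subset of $\{1,\dots,s\}$ with inclusion probabilities $p$. Put
\[
b(p)=S(p)-\tfrac12\sum_eh(p_e).
\]
Write $p_i=(p_{ie})_{e\ni i}$ for the vector at node $i$.

\emph{Step 1: $H\ge\sum_ib(p_i)$.} Introduce a variable $z_{ie}$ for each end of each edge, and let $\Pi=\prod_i\mathrm e_{k_i}((z_{ie})_{e\ni i})$. This polynomial is stable, affine in each variable, and has non-negative coefficients. The weighted inequality of arithmetic and geometric means, with the entropy-maximizing laws as weights, gives
\begin{equation}\label{eq:cap}
\Pi\ge T\prod z_{ie}^{\,p_{ie}}\quad\text{for all positive arguments,}
\end{equation}
with $T=\exp\sum_iS(p_i)$.

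We eliminate the edges one at a time. If $y,z$ are the two variables of an edge $e$, write $\Pi=c_0+c_1y+c_2z+c_3yz$ and replace $\Pi$ by $c_1+c_2$. This amounts to identifying $y$ and $z$, differentiating, and setting the variable to $0$, so it preserves stability. We claim it also preserves \eqref{eq:cap}, in the remaining variables, with $T$ multiplied by $e^{-h(q_e)}$. In particular the result is not zero.

Fix positive values of the other variables. Then \eqref{eq:cap} reads
\[
c_0+c_1y+c_2z+c_3yz\ge T'y^pz^{1-p}\qquad(y,z>0),
\]
where $h(p)=h(q_e)$, and we must show $c_1+c_2\ge T'e^{-h(p)}$. If $p=1$, let $z\to0$ and then $y\to\infty$; the case $p=0$ is symmetric. Otherwise we may suppose $c_1,c_2>0$, by increasing both slightly and passing to the limit. Substitute $y=tp^2/c_1$ and $z=t(1-p)^2/c_2$, divide by $t$, and take the infimum over $t>0$. The left side becomes
\[
p^2+(1-p)^2+2p(1-p)\sqrt{c_0c_3/(c_1c_2)}\le1,
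\]
by \eqref{eq:stable}. Therefore
\[
T'\le e^{h(p)}\Bigl(\frac{c_1}{p}\Bigr)^p\Bigl(\frac{c_2}{1-p}\Bigr)^{1-p}\le e^{h(p)}(c_1+c_2),
\]
as claimed.

When all edges are gone, $\Pi$ counts the ways for each node $i$ to choose $k_i$ of its edges so that every edge is chosen exactly once. This number is $|\F|$. Thus $H\ge\sum_iS(p_i)-\sum_eh(q_e)=\sum_ib(p_i)$.

\emph{Step 2: $b$ is concave and non-negative on $\Sigma$.} We may assume $0<k<s$. In the relative interior of $\Sigma$, the entropy-maximizing law gives a set $N$ probability proportional to $\prod_{e\in N}\lambda_e$ for some positive $\lambda_e$. Let $\Xi$ be the covariance matrix of its indicators. Its generating polynomial is stable, so \eqref{eq:stable} shows that the off-diagonal entries of $\Xi$ are non-positive. The rows of $\Xi$ sum to zero because $|N|$ is fixed. Hence, for any vector $y$,
\[
y^T\Xi y=\sum_{e<e'}|\Xi_{ee'}|(y_e-y_{e'})^2\le2\sum_ep_e(1-p_e)\,y_e^2 .
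\]
The function $-S$ is the Legendre transform of the log-partition function, whose Hessian is $\Xi$. In any direction $u$ with $\sum u_e=0$ we therefore have
\[
-\partial_u^2S=\sup_y\,(2u\cdot y-y^T\Xi y)\ge\sum_e\frac{u_e^2}{2p_e(1-p_e)}=-\partial_u^2\,\tfrac12\sum_eh(p_e).
\]
So $b$ is concave in the relative interior. Being concave and upper semicontinuous on a polytope, $S$ is continuous, and so $b$ is concave on all of $\Sigma$. It vanishes at the vertices, and hence $b\ge0$.

\emph{Step 3: if three coordinates of $p$ lie in $[t,1-t]$ with $t>0$, then $b(p)\ge t/(7s)$.} Let $\epsilon=t/s$, and let $J$ be the set of coordinates lying in $[\epsilon,1-\epsilon]$. Round those outside $J$ to the nearest integer, and let $k'$ be $k$ minus their rounded sum. Then $k'$ is an integer within $t$ of $\sum_{e\in J}p_e\in[3t,|J|-3t]$. Thus $1\le k'\le|J|-1$.

We can consequently complete the rounded coordinates to a point $p'\in\Sigma$ in which three coordinates of $J$ all equal $1/3$, or all equal $2/3$, and every other coordinate is $0$ or $1$. For this point,
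\[
b(p')=\log3-\tfrac32h(1/3)=\log(2/\sqrt3)>1/7 .
\]
In every coordinate, $\epsilon p'_e\le p_e$ and $\epsilon(1-p'_e)\le1-p_e$. So $p=\epsilon p'+(1-\epsilon)p''$ for some $p''\in\Sigma$, and Step 2 gives $b(p)\ge\epsilon/7$.

To finish, let $t_i$ be the third largest uncertainty at node $i$, or $0$ if it has fewer than three edges. The minor edges at $i$ have total uncertainty at most $\Delta t_i\le7\Delta^2b(p_i)$. Sum over $i$ and use Step 1.
\end{proof}

\subsection{Every Fiber Has a Short List of Patterns}

We now prove Theorem \ref{thm:lower}. If $H=0$, apply Lemma \ref{lem:mask} with no patterns, $\omega=1$ and $\Lambda$ small. So let $H>0$.

\emph{A reference network.} Use the fractional orientation obtained by averaging the members of $\F$. Two independent uniform members disagree on $e$ with probability at most $2q_e$. For $a,a^\circ\in\F$, let $\Gamma$ be the balanced set on which they disagree. Let $\varrho(a)$ be the number of pairs $(i,e)$ with $e\in\Gamma$ and $e$ minor at $i$. By Lemma \ref{lem:branch}, we can fix $a^\circ$ so that, for uniform $A$,
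\begin{equation}\label{eq:rho}
\E\,\varrho(A)\le14\Delta^2H .
\end{equation}

Given $a$, call a node \emph{irregular} if some edge of $\Gamma$ is minor there. There are at most $3\varrho(a)$ pairs $(i,e)$ with $i$ irregular and $i\in e\in\Gamma$.

Call a node \emph{switched} if it touches $\Gamma$ and is not irregular. By balance, $\Gamma$ then contains exactly its two major edges, one entering and one leaving. So at a switched node $i$, the change $W_i(a)-W_i(a^\circ)$ equals a number $\chi_i\in[-1,1]$ that does not depend on $a$. Put $\chi_i=0$ if $i$ is never switched. At nodes that are neither irregular nor switched, the exposure does not change.

\emph{Switched nodes form few intervals.} Let $G_0$ consist of the edges that are major at both ends. Its degrees are at most two, so its components are paths and cycles. List the nodes having a one-way tie, of which there are at most $2m$, component by component and in order along each component. This list does not depend on $a$.

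Consider the components of the subgraph of $G_0$ induced by the switched nodes. Those that are cycles are disjoint directed cycles of $a^\circ$, so by \eqref{eq:cycles} there are at most $2H$ of them. The others are paths, possibly single nodes. An end node of such a path has a major edge $e\in\Gamma$ outside the path. The other end of $e$ must be irregular: otherwise it would be switched, $e$ would be major there, and $e$ would belong to the component. Different paths give different edges $e$, so there are at most $3\varrho(a)$ paths. Each occupies at most two intervals of the list. The switched nodes thus form at most $6\varrho(a)+2H$ disjoint intervals.

\emph{The patterns.} We cut intervals into dyadic blocks, as in the private counting mechanisms of \citet{DNPR} and \citet{CSS}. Let $\ell=\lceil\log_2(m/H)\rceil$. A \emph{block} is a set of positions $\{j2^s+1,\dots,(j+1)2^s\}$ within the list, with $0\le s\le\ell$. There are at most $4m$ blocks, and at most $2m/2^\ell\le2H$ have length $2^\ell$. An interval is the disjoint union of the maximal blocks inside it, which include at most two of each length below $2^\ell$. So the switched nodes can be partitioned into at most $2\ell(6\varrho(a)+2H)+2H$ blocks. Fix such a partition for every $a$.

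We use two kinds of pattern.
\begin{enumerate}
\item For each block, $\psi$ equals $\chi$ on the block and $0$ elsewhere. We set $\theta(a)=1$ if the block occurs in the partition for $a$.
\item For each edge $e=\{i,j\}$ and each end $i$, $\psi$ is supported at $i$. Its value there is $-B_j/d_i$ if $a^\circ_{ij}=1$, and $B_j/d_i$ otherwise. We set $\theta(a)=1$ if $i$ is irregular and $e\in\Gamma$.
\end{enumerate}
Then $W(a)-W(a^\circ)=\sum_\kappa\theta_\kappa(a)\psi_\kappa$. There are at most $6m$ patterns, and
\[
\sum_\kappa|\psi_\kappa(i)|\le\ell+1+\Delta\le2L .
\]
By \eqref{eq:rho},
\[
\sum_\kappa\rho_\kappa\le(12\ell+3)\cdot14\Delta^2H+(4\ell+2)H\le CL^3H .
\]
For any $\epsilon>0$ we have $h(\rho)\le\rho\log(e/\rho)\le\epsilon+\rho\log(1/\epsilon)$. Taking $\epsilon=H/m$ gives $\sum_\kappa h(\rho_\kappa)\le CL^4H$, for a larger $C$. Lemma \ref{lem:mask}, with $\omega=2L$ and $\Lambda=CL^4H$, now proves Theorem \ref{thm:lower}. Together with Theorem \ref{thm:upper}, this proves \eqref{eq:main}. \qed

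\section{Consequences for Network Studies}\label{sec:consequences}

We have shown that $H$ plays the part of the sample size. An investigator will want to know which networks have large $H$, and how to collect data so as to obtain one.

\subsection{Pecking Orders}

Given a ranking of the individuals, call a one-way tie an \emph{upset} if it points from a higher rank to a lower one. Let $\tau(a)$ be the smallest number of upsets over all rankings. This is the size of a minimum feedback arc set, the fewest ties whose removal destroys all directed cycles. \citet{BN} found that most one-way friendships in American schools point up a ranking. The next result says that the effective sample size is roughly the number of exceptions.

\begin{theorem}\label{thm:upsets}
Suppose $H>0$. Every $a\in\F$ satisfies
\[
H\ge\frac{c\,\tau(a)}{\Delta^2\log^2(2+\tau(a))}\qquad\text{and}\qquad H\ge\frac{\tau(a)^2}{81\,\Delta^2m}.
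\]
Conversely, $H<8L\,\tau(a)$ for all but a fraction $e^{-H/2}$ of the $a\in\F$.
\end{theorem}

\begin{proof}
Let $x$ be a circulation on the one-way ties of $a$, with $0\le x_e\le1$. Reversing each tie to the extent $x_e/2$ gives a fractional orientation with $q_e=x_e/2$. Lemma \ref{lem:branch} yields
\begin{equation}\label{eq:circ}
\sum_i\ \sum_{e\text{ minor at }i}x_e\le14\Delta^2H .
\end{equation}

\emph{First inequality.} Let $\tau^*\le\tau(a)$ be the largest total weight that can be placed on directed cycles with total weight at most $1$ through each tie. The theorem of \citet{Seymour}, in its version for arcs \citep{ENSS}, implies $\tau(a)\le C\tau^*\log^2(2+\tau^*)$. Take an optimal weighting, and let $x_e$ be the weight through $e$. By \eqref{eq:circ}, the cycles containing an edge that is minor at some end have total weight at most $14\Delta^2H$. The other cycles lie in a graph of maximum degree two, so they are disjoint, and by \eqref{eq:cycles} they have total weight at most $2H$. Thus $\tau^*\le15\Delta^2H$.

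\emph{Second inequality.} Fix an integer $r\ge1$. Choose $r$ balanced sets in turn, each containing as many new ties as possible, and let $U$ be their union. No balanced set has more than $m/r$ ties outside $U$, since otherwise each of the $r$ choices would have added more than $m/r$.

We use a weighted form of the duality between Eulerian subgraphs and rankings \citep{Gupte}. By linear programming duality and total unimodularity, the largest number of ties outside $U$ in a balanced set equals
\[
\min_{\phi\in\mathbb Z^n}\ \sum_{e=(i\to j)}\bigl(\mathbf 1\{e\notin U\}+\phi_i-\phi_j\bigr)_+ .
\]
Take an optimal $\phi$ and delete the ties with positive terms, at most $m/r$ in number. Along every remaining tie $\phi$ is non-decreasing, and it strictly increases along those outside $U$. So every remaining directed cycle lies in $U$.

Apply \eqref{eq:circ} to the average of the indicators of the $r$ balanced sets. This gives $\sum_i(\deg_U(i)-2)\le14\Delta^2Hr$, the sum being over nodes touched by $U$. Each component of $U$ contains a directed cycle, so there are at most $2H$ components. We can therefore make $U$ a forest by deleting at most $7\Delta^2Hr+2H\le8\Delta^2Hr$ ties. Hence
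\[
\tau(a)\le m/r+8\Delta^2Hr .
\]
If $8\Delta^2H\le m$, take $r=\lceil\sqrt{m/(8\Delta^2H)}\rceil$ to get $\tau(a)\le9\Delta\sqrt{mH}$. Otherwise the same bound follows from $\tau(a)\le m$.

\emph{Converse.} A member of $\F$ is determined by a feedback arc set and the directions of its ties, because the remaining ties contain no non-empty balanced set. By \eqref{eq:count}, at most $e^{H/2}$ members have $\tau(a)\le H/(8L)$.
\end{proof}

For bounded degrees this gives an exact criterion for the usual parametric rate.

\begin{corollary}\label{cor:parametric}
Consider a sequence of fibers with $m\to\infty$ and $\Delta$ bounded, and baselines with a fixed overlap. At $K=0$, we have $R=O(m^{-1/2})$ if and only if $\liminf\max_{a\in\F}\tau(a)/m>0$. In that case
\[
R\asymp\min\bigl\{1,\sqrt{(1+K)/m}\bigr\}
\]
uniformly in $K$, and so $R\to0$ if and only if $K=o(m)$.
\end{corollary}

\begin{proof}
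By Theorem \ref{thm:upsets}, the condition on $\tau$ is equivalent to $\liminf H/m>0$. When this holds, $L$ is bounded and \eqref{eq:main} gives the rate. If $H/m\to0$ along a subsequence, Theorem \ref{thm:lower} gives $\sqrt m\,R\to\infty$ along it.
\end{proof}

\subsection{One Name or Two}

The simulation of \citet{ST} lets each person name a single friend, in imitation of the data analyzed by Christakis and Fowler. This feature of the design turns out to matter a great deal. Say that nominations are \emph{diffuse} if each one, conditionally on all the others, goes to any particular person with probability at most $\lambda/n$, where $\lambda$ is fixed.

\begin{corollary}\label{cor:names}
Suppose each of $n$ people names $k$ distinct friends, with $k$ fixed, and nominations are diffuse. Let $R$ be the minimax error given the resulting fiber.
\begin{enumerate}
\item If $k=1$, then $\E H\le\lambda\log n$ and $R\ge\frac1{92}\min\{1,\sqrt{(1+K)/H}\}$.
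\item If $k\ge2$ and the baselines have overlap $\eta$, then with probability tending to one,
\[
R\le C_{k,\lambda}\,(\log n)^{7/2}\sqrt{\frac{1+K}{\eta n}} .
\]
\end{enumerate}
\end{corollary}

Since $H\le kn$, and $L=O(\log n)$ as shown below, Theorem \ref{thm:lower} makes the second rate sharp up to logarithms at $K=0$ and fixed $\eta$.

\begin{proof}
Let $k=1$. The directed cycles are vertex-disjoint, and $H$ is $\log2$ times their number. If $H=0$, Theorem \ref{thm:lower} gives $R\ge1/8$. Otherwise apply Lemma \ref{lem:mask} with one pattern per cycle, namely the change in exposure when that cycle is reversed. Here $\omega=1$ and $\Lambda=H$, which gives the bound on $R$.

To count cycles, let $J_{is}$ be the set of people whose chain of nominations first reaches $i$ after exactly $s-1$ steps. This set does not depend on $i$'s own nomination, and $\sum_i|J_{is}|\le n$. Person $i$ lies on a cycle of length $s$ exactly when $i$ names a member of $J_{is}$. The expected number of such cycles is therefore at most $\lambda/s$. Sum over $3\le s\le n$.

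Let $k\ge2$. Any $t$ specified nominations fall in specified sets $S_1,\dots,S_t$ with probability at most $\prod_l(\lambda|S_l|/n)$. It follows that the expected number of mutual ties is at most $k^2\lambda^2/2$. Also, some in-degree reaches $t$ with probability at most $n(k\lambda)^t/t!$, so $\Delta\le k+\log n$ with probability tending to one.

Let $s=\lfloor\epsilon n\rfloor$. The probability that some $s$ people direct at least $3s/2$ of their nominations to each other is at most
\[
\binom ns2^{ks}(\lambda s/n)^{3s/2}\le\bigl(e\,2^k\lambda^{3/2}\epsilon^{1/2}\bigr)^s ,
\]
which tends to zero for a small enough $\epsilon=\epsilon(k,\lambda)$. Outside this event, the top $s$ people in any ranking send at least $s/2$ nominations downward. After discarding mutual ties, $\tau(A)\ge s/4$ with probability tending to one. Theorem \ref{thm:upsets} then gives $H\ge c_{k,\lambda}\,n/\log^2n$, so $L=O(\log n)$, and Theorem \ref{thm:upper} applies.
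\end{proof}

\section{Conclusion: What an Arrow Is Worth}\label{sec:conclusion}

Christakis and Fowler were right that the direction of ties can carry causal information, and Shalizi and Thomas were right that a comparison of regression coefficients does not isolate it. In the setting studied here, the information lies in directed cycles. Its amount is $H$, and latent preferences that use up $K$ of it leave an error of about $\sqrt{(1+K)/H}$, up to powers of $L$.

These conclusions have limits. The bound on $K$ is an assumption, to be defended on substantive grounds or varied in a sensitivity analysis; any distribution of the observables can be reproduced without contagion if $K=H$ is allowed. If contagion along the same ties has already shaped the baseline, that dependence counts toward $K$. This does not affect the validity of a test of the hypothesis that there has never been contagion, but it does affect estimates of its size. Influence that ignores the direction of ties is absorbed into the $f_i$ and goes undetected. The factors involving $\Delta$ make \eqref{eq:main} informative mainly for sparse networks, though Theorem \ref{thm:bound} holds for all. Finally, the lower bound lets latent traits depend arbitrarily on the undirected ties, and an investigator who trusts a model for those ties may be able to do better.

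Within these limits there is a practical lesson. Because $H$ depends only on the network, a study can assess what the argument from asymmetry will be able to show before any outcome is measured. If nominations are diffuse, asking each respondent for a second name raises the effective sample size from logarithmic to nearly linear in the number of respondents.

\end{document}
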